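# Sharp Matrix-Vector Complexity of Low-Rank Recovery with Square-Root Loss and of the Square-Root LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal O(1/k)$ rate of Tran-Dinh's NEAPAL method is optimal when the objective terms are black boxes. We determine how far it can be improved on two models on which it was tested, $\min_Y\|BY-c\|+\kappa\|Y\|_1$ with the nuclear norm or the $\ell_1$-norm. We count only products with $B$ and its adjoint, and take the worst case over all dimensions. Suppose that $\|B\|_{\rm op}\le D\kappa$, with $D$ above an absolute constant, and that the optimal value is at most a known $V$. For the nuclear norm, reaching error $\varepsilon V$ with $0<\varepsilon<1$ takes
$$\Theta\big(D/\sqrt\varepsilon+\min\{D/\varepsilon,\ (D^2/\varepsilon)^{2/3},\ D^4\}\big)$$
products. The optimal rate therefore passes from $1/k$ to $1/k^{3/2}$ and, after an abrupt drop in the error, to $1/k^2$, without any strong convexity. For the $\ell_1$-norm, the complexity is $\Theta(\min\{(D/\varepsilon)^{2/3},D^2\})$. The first branch was known up to logarithmic factors. The second is attained by an algorithm that finds an exact solution with $39D^2$ products. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.

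## 1 Introduction

**Problem statement:** We study
$$F^\star:=\min_{Y\in\mathbb E}\big\{F(Y):=f(BY)+\kappa\|Y\|_1\big\},\tag{1}$$
where $B:\mathbb E\to\mathbb R^n$ is linear and $\kappa>0$. In the *sparse case*, $\mathbb E=\mathbb R^p$ and $\|\cdot\|_1$ is the $\ell_1$-norm. In the *low-rank case*, $\mathbb E=\mathbb R^{p_1\times p_2}$ and $\|\cdot\|_1$ is the nuclear norm. With the square-root loss $f(u)=\|u-c\|$, these are the models in Sections 4.1 and 4.2 of Tran-Dinh [1]. As there, $B$ is available only through products $BY$ and $B^*\lambda$.

Let $\|B\|_{\rm op}\le D\kappa$ and $F^\star\le V$. With a suitable initial penalty, Theorem 3.1 of [1] gives error $\varepsilon V$ after $\mathcal O(D/\varepsilon)$ products. The lower bound quoted in [1] hides information in the objective terms. In (1) these terms are known, so that bound does not apply. We ask what the true complexity is.

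**Our approach:** Every multiplier $\lambda$ of (1) satisfies $\|B^*\lambda\|\le D\kappa$. Hence at most $4D^2$ entries or singular values of $B^*\lambda$ exceed $\kappa/2$, in any dimension. Our algorithms learn $B$ on these nearly active directions, and pay for each learned piece with a potential. For the lower bounds, we place a random linear system in a face of the norm ball or tangent to it.

**Our contribution:** Define
$$\Phi_{\rm lr}:=\frac D{\sqrt\varepsilon}+\min\Big\{\frac D\varepsilon,\Big(\frac{D^2}\varepsilon\Big)^{2/3},D^4\Big\},\qquad \Phi_{\rm sp}:=\min\Big\{\Big(\frac D\varepsilon\Big)^{2/3},D^2\Big\}.$$
We prove the following for $D\ge1$ and $\varepsilon\in(0,1)$.

(a) For every known nonnegative, convex, 1-Lipschitz loss, the low-rank case is solved with $\mathcal O(\Phi_{\rm lr})$ products. For fixed $D$, this is the $1/k^2$ rate that [1] obtains under semi-strong convexity. We need no strong convexity, strict complementarity or restricted isometry.

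(b) For the same losses, the sparse case is solved with $\mathcal O(\Phi_{\rm sp})$ products, and exactly with $39D^2$ products. The exact result also covers the square-root elastic net of [1].

(c) For the square-root loss and $D$ above an absolute constant, both $\Phi_{\rm lr}$ and $\Phi_{\rm sp}$ are optimal up to absolute constants, even among randomized algorithms.

The low-rank complexity has four regimes.

| Accuracy | Order of the number of products | Rate |
|---|---|---|
| $D^{-1}\le\varepsilon<1$ | $D/\varepsilon$ | $D/k$ |
| $D^{-4}\le\varepsilon\le D^{-1}$ | $(D^2/\varepsilon)^{2/3}$ | $D^2/k^{3/2}$ |
| $D^{-6}\le\varepsilon\le D^{-4}$ | $D^4$ | drop by a factor $D^2$ |
| $\varepsilon\le D^{-6}$ | $D/\sqrt\varepsilon$ | $D^2/k^2$ |

Thus the guarantee of [1] is optimal for this model for about $D^2$ iterations, and not beyond.

Our algorithms solve convex subproblems on already known data exactly, and this work is not charged. We do not claim that they run faster than NEAPAL.

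**Related work:** The $\mathcal O(1/k)$ rate for (1) is also attained by smoothing [2] and by primal-dual splitting [3]. The optimality claim of [1] rests on the black-box bounds of [4, 5]. Nemirovski [6] and Ouyang and Xu [7] hide the difficulty in a matrix, but do not treat a fixed norm regularizer.

The closest results concern games between a Euclidean ball and a simplex. Karmarkar, O'Carroll and Sidford [8] solve them with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ products. Kornowski and Shamir [9] prove a nearly matching deterministic lower bound, and Wu and Fang [10] prove randomized lower bounds. Least squares over an $\ell_1$-ball is such a game, and [8] needs only a bound on the column norms. We therefore regard the branch $(D/\varepsilon)^{2/3}$ as known up to logarithmic factors.

For matrix problems, spectral bundle methods [11, 12] and approximate complementarity [13] also work on a nearly active eigenspace. The fast guarantees in [12, 13] assume strict complementarity and have instance-dependent constants. To our knowledge, the complexity $\Phi_{\rm lr}$ and the exact complexity $\Theta(D^2)$ are new.

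Several ingredients are borrowed. Lemma 2.1 is a form of approximate complementarity [13]. The split of $B$ into a learned part and a remainder appears in [8]. Our basic step is Tseng's forward-backward-forward step [14], analyzed in the manner of Solodov and Svaiter [15]. Removing a quadratic term from large coordinates recalls Axiotis and Sviridenko [16], and Algorithm 2 recalls Clarkson's reweighted constraint generation [17]. Lemma D.1 uses the hidden Gaussian block argument of Braverman et al. [18], of which [10] has a two-sided version. We prove the form that we need and claim no novelty for it.

**Paper organization:** Section 2 sets up the model and a key lemma. Section 3 gives the algorithms, and Section 4 the lower bounds. Proofs are in Supplementary Documents A–D.

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the induced norm of a linear map. The dual of $\|\cdot\|_1$ is $\|\cdot\|_\infty$, the largest absolute entry or the largest singular value. All projectors are orthogonal. To *read* a subspace means to apply $B$ to a basis of it. The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants.

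## 2 Oracle model, duality, and the active block

**Assumption 2.1.** The loss $f:\mathbb R^n\to[0,\infty)$ is convex and 1-Lipschitz. The algorithm knows $f$, $\kappa$, and numbers $D\ge1$ and $V>0$ such that $\|B\|_{\rm op}\le D\kappa$ and $F^\star\le V$.

**Definition 2.1.** A point $Y$ is an *$\varepsilon$-solution* if $F(Y)\le F^\star+\varepsilon V$. The cost of an algorithm is its number of products with $B$ or $B^*$. The queries may be arbitrary and adaptive.

Replacing $Y$, $B$ and $f$ by $\kappa Y/V$, $B/\kappa$ and $f(V\,\cdot)/V$, we assume $\kappa=V=1$ unless stated otherwise. Then every solution satisfies $\|Y^\star\|_1\le1$.

Let $h(\lambda):=\inf_u\{f(u)+\langle\lambda,u\rangle\}$. This function is concave and upper semicontinuous, its domain lies in the unit ball, and $h(0)\ge0$. Define the slack and the Lagrangian by
$$s_\lambda(Y):=\|Y\|_1-\langle B^*\lambda,Y\rangle,\qquad \mathcal L(Y,\lambda):=h(\lambda)+s_\lambda(Y).$$
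Fenchel duality gives
$$F(Y)=\max_\lambda\mathcal L(Y,\lambda),\qquad F^\star=\max\{h(\lambda):\|B^*\lambda\|_\infty\le1\}.$$
We call $\lambda$ a *$\delta$-multiplier* if $\|B^*\lambda\|_\infty\le1$ and $h(\lambda)\ge F^\star-\delta$. For example, $0$ is a 1-multiplier. Every $\delta$-multiplier satisfies
$$\mathcal L(Y,\lambda)\ge F^\star-\delta+s_\lambda(Y)\quad\text{for all }Y,\qquad 0\le s_\lambda(Y^\star)\le\delta.\tag{2}$$

In the low-rank case, let $P_\lambda$ and $Q_\lambda$ project onto the spans of the left and right singular vectors of $B^*\lambda$ whose singular values exceed $1/2$. The *active block* of $\lambda$ is the range of $\mathcal P_\lambda Y:=P_\lambda YQ_\lambda$. The following lemma is proved in Supplementary Document A.

**Lemma 2.1.** *If $\lambda$ is a $\delta$-multiplier, then $P_\lambda$ and $Q_\lambda$ have rank at most $4D^2$, and*
$$\|Y-\mathcal P_\lambda Y\|_1^2\le11\,s_\lambda(Y)\quad\text{whenever }\|Y\|_1\le1.$$

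## 3 Algorithms with optimal matrix-vector complexity

### 3.1 The low-rank case

Reading a whole active block can cost $16D^4$ products. Algorithm 1 reads one row and one column of a block at a time, and only when a singular value of its anchor point $\hat Y$ reaches a threshold $\theta$.

It takes two projectors $\mathcal P_0$ and $\mathcal P$ on $\mathbb E$. In the low-rank case, $\mathcal PY=PYQ$ for projectors $P$ and $Q$, and $\operatorname{range}\mathcal P_0$ is an already read subspace of $\operatorname{range}\mathcal P$. In the sparse case, $\mathcal P_0=0$ and $\mathcal P=I$.

---

**Algorithm 1** (*Extragradient method with lazy reading*)

1. **Initialization:** Given $\theta,\beta,S>0$, set $\tau:=1/(\beta S)$, $\sigma:=1/(\tau D^2)$, $\hat Y^0:=0$, $\hat\lambda^0:=0$, $\mathcal K:=\operatorname{range}\mathcal P_0$ and $\mathcal Q:=\mathcal P$.
2. **For** $k=0,1,\dots$, while $\bar\alpha_k:=\min\{1,S-\sum_{i<k}\alpha_i\}>0$, **perform** Steps 3–7.
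3. (*Trial point*) Let $\Pi$ project onto $\mathcal K^\perp$. Find a saddle point $(Y^k,\lambda^k)$ of
$$\|Y\|_1+h(\lambda)-\langle\lambda,B(I-\Pi)Y+B\Pi\hat Y^k\rangle-\langle B^*\hat\lambda^k,\Pi Y\rangle+\frac{\|\Pi(Y-\hat Y^k)\|^2}{2\tau}-\frac{\|\lambda-\hat\lambda^k\|^2}{2\sigma}.$$
4. (*Residuals*) With $\Delta:=\Pi(\hat Y^k-Y^k)$ and $e:=\hat\lambda^k-\lambda^k$, set $G^k:=\Delta/\tau+\Pi B^*e$ and $H^k:=e/\sigma-B\Delta$.
5. (*Step length*) Let $\alpha_k$ be the largest $\alpha\in[0,\bar\alpha_k]$ with $\|\mathcal Q(\hat Y^k-\alpha\tau G^k)\|_\infty\le\theta$.
6. (*Anchor update*) Set $\hat Y^{k+1}:=\hat Y^k-\alpha_k\tau G^k$ and $\hat\lambda^{k+1}:=\hat\lambda^k-\alpha_k\sigma H^k$.
7. (*Reading*) If $\alpha_k<\bar\alpha_k$, perform the reading step below.
8. **Output:** $(\bar Y,\bar\lambda):=S^{-1}\sum_k\alpha_k(Y^k,\lambda^k)$.

---

If $\alpha_k<\bar\alpha_k$, then $\|\mathcal Q\hat Y^{k+1}\|_\infty=\theta$. The reading step is as follows.

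- *Low-rank case.* Write $\mathcal QY=P'YQ'$, and choose unit singular vectors $u,v$ of $\mathcal Q\hat Y^{k+1}$ for the value $\theta$. Read $\{ub^\top+av^\top:a\in\operatorname{range}P,\ b\in\operatorname{range}Q\}$ and add it to $\mathcal K$. Replace $P'$ and $Q'$ by $P'-uu^\top$ and $Q'-vv^\top$.
- *Sparse case.* Choose $i$ with $|(\mathcal Q\hat Y^{k+1})_i|=\theta$. Read the $i$-th coordinate axis, add it to $\mathcal K$, and remove it from the range of $\mathcal Q$.

The operator $B(I-\Pi)$ is always known. Apart from reading, an iteration therefore uses four products: $B\Pi\hat Y^k$, $B^*\hat\lambda^k$, $B\Delta$ and $B^*e$.

**One stage.** A stage takes a $\delta$-multiplier $\lambda^\circ$ with $0<\delta\le1$, a $\delta'$-multiplier $\lambda'$ whose active block has been read, and a number $\omega\ge\delta$. Let $P$ project onto $\operatorname{range}P_{\lambda'}+\operatorname{range}P_{\lambda^\circ}$, and define $Q$ in the same way. The stage runs Algorithm 1 with
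$$\mathcal P_0:=\mathcal P_{\lambda'},\qquad\theta:=\frac\omega{\sqrt{\delta'}},\qquad\beta:=\frac\delta{22\omega},\qquad S:=\frac{16D\sqrt\omega}\delta.\tag{3}$$
With $a':=\delta/(11\delta')$ and $a^\circ:=3/11$, it returns $\bar Y$ and
$$\lambda^+:=\frac\mu{\max\{1,\|B^*\mu\|_\infty\}},\qquad\text{where }\ \mu:=\frac{\bar\lambda+a'\lambda'+a^\circ\lambda^\circ}{1+a'+a^\circ}.\tag{4}$$

**The restarted method.** Start with $\lambda^\circ=\lambda'=0$ and $\delta=\delta'=1$. While $\delta>\varepsilon$, run a stage and replace $(\lambda^\circ,\delta)$ by $(\lambda^+,\delta/2)$. Output the last $\bar Y$. The parameters are chosen in two phases.

- *Phase 1, $\delta>D^{-4}$.* Keep $\lambda'=0$ and $\delta'=1$. Use $\omega:=23$ if $\delta\ge1/D$, and $\omega:=(D\delta)^{2/3}$ otherwise.
- *Phase 2, $\delta\le D^{-4}$.* Before the first such stage, set $(\lambda',\delta'):=(\lambda^\circ,\delta)$ and read the active block of $\lambda'$. Keep this pair from then on, and use $\omega:=\delta$.

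**Theorem 3.1.** *Under Assumption 2.1, for every $\varepsilon\in(0,1)$, the restarted method returns an $\varepsilon$-solution of the low-rank case with $\mathcal O(\Phi_{\rm lr})$ products.*

The proof is in Supplementary Document B.

### 3.2 The sparse case

For the exact result we allow a known elastic-net term:
$$F(y):=f(By)+\sum_{i=1}^pg(y_i),\qquad g(t):=|t|+\tfrac\nu2t^2,\quad\nu\ge0.\tag{5}$$
Let $b_i$ be the columns of $B$. The conjugate $g^*$ is nonnegative and vanishes on $[-1,1]$. For $I\subseteq[p]:=\{1,\dots,p\}$, define
$$h_I(\lambda):=h(\lambda)-\sum_{i\in I}g^*(\langle b_i,\lambda\rangle),\qquad q_I(\lambda):=D^2\|\lambda\|^2+\sum_{i\in I}\langle b_i,\lambda\rangle^2.$$
The dual of (5) is $F^\star=\max h_{[p]}$. Algorithm 2 generates columns inside an ellipsoid that is reshaped by each column it reads.

---

**Algorithm 2** (*Column generation with a quadratic budget*)

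1. **Initialization:** Set $I_0:=\emptyset$.
2. **For** $k=0$ **to** $\lfloor18D^2\rfloor$ **perform** Steps 3–4.
3. (*Dual step*) Choose $\lambda^k\in\arg\max\{h_{I_k}(\lambda):q_{I_k}(\lambda)\le(k+1)/9\}$, and compute $B^*\lambda^k$.
4. (*Reading*) If $|\langle b_i,\lambda^k\rangle|>1$ for some $i\notin I_k$, read one such column and set $I_{k+1}:=I_k\cup\{i\}$. Otherwise set $I_{k+1}:=I_k$.
5. **Output:** Let $\lambda$ be the iterate with the largest value of $h_{[p]}$. Read the columns with $|\langle b_i,\lambda\rangle|\ge1$, and minimize $F$ over the vectors supported on them.

---

The values $h_{[p]}(\lambda^k)$ are determined by the products in Step 3. The next theorem is proved in Supplementary Document C.

**Theorem 3.2.** *Consider the sparse case under Assumption 2.1.*

*(a) For every $\nu\ge0$, Algorithm 2 returns an exact minimizer of (5) with at most $39D^2$ products. The bound on $F^\star$ is not needed here.*

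*(b) Let $\varepsilon\in(0,1)$ and $x:=(D/\varepsilon)^{2/3}$. Algorithm 1 with $\theta=1/x$, $\beta=\varepsilon x/2$ and $S=\sqrt2\,x$ returns an $\varepsilon$-solution of (1) with at most $30x$ products.*

### 3.3 Extension to structured outputs and linear constraints

One reason to prefer last iterates in [1] is that averaging can destroy sparsity and low rank. Algorithm 1 averages, but a dimension-free bound on the support or rank can be restored without further products (see Supplementary Document A).

**Proposition 3.3.** *Under Assumption 2.1, let $Y$ be an $\varepsilon$-solution of (1). Keeping only its $\lfloor4D^2\rfloor+\lceil D^2\rceil$ largest singular values, or its entries of largest magnitude in the sparse case, gives a $3\varepsilon$-solution.*

The upper bounds also apply to $v^\star:=\min\{\|Y\|_1:BY=c\}$. Suppose that we know $v\ge v^\star$, a bound $\Lambda>0$ on the norm of a Lagrange multiplier, and $D\ge\max\{1,2\Lambda\|B\|_{\rm op}\}$. Use the square-root loss with $\kappa=1/(2\Lambda)$ and $V=\kappa v$. Since $\|Y\|_1\ge v^\star-\Lambda\|BY-c\|$ for every $Y$, an $\varepsilon$-solution satisfies
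$$\big|\|Y\|_1-v^\star\big|\le\varepsilon v,\qquad\|BY-c\|\le\varepsilon v/\Lambda.$$
These are the two accuracy measures used in [1].

## 4 Lower bounds

**Theorem 4.1.** *There are absolute constants $c_\star>0$ and $D_0$ with the following property. Let $D\ge D_0$ and $\varepsilon\in(0,1)$. Suppose that a randomized algorithm uses at most $N$ products and returns an $\varepsilon$-solution with probability at least $2/3$ on every square-root-loss instance of (1), of every dimension, that satisfies Assumption 2.1 with this $D$. Then*
$$N\ge c_\star\Phi_{\rm lr}\ \text{ in the low-rank case},\qquad N\ge c_\star\Phi_{\rm sp}\ \text{ in the sparse case}.$$
*In particular, solving the square-root LASSO exactly requires at least $c_\star D^2$ products.*

The proof, in Supplementary Document D, also explains the four regimes. The bound on $B$ allows an instance to confine its solutions to positive semidefinite matrices of order about $D^2$. A hard linear system can occupy one row of such a matrix, which gives the rate $1/k$ for about $D^2$ steps. A larger system needs several rows. Its solution must then have a smaller Frobenius norm, which gives $1/k^{3/2}$. At about $D^4$ unknowns the face is full. Larger systems must use the curved directions of the norm ball, which gives $1/k^2$.

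## 5 Conclusion

For large $D$, we have determined up to absolute constants the number of products needed for the sparse and low-rank square-root models of [1]. The guarantee of NEAPAL is optimal for the low-rank model down to accuracy of order $1/D$, and can be improved at every finer scale. The sparse model can be solved exactly with a number of products independent of the dimension. We do not know whether these bounds can be attained with only a constant number of proximal evaluations per product.

## References

[1] Q. Tran-Dinh. Non-ergodic alternating proximal augmented Lagrangian algorithms with optimal rates. *NeurIPS*, 2018.

[2] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

[4] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

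[5] H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. *J. Sci. Comput.*, 2019.

[6] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[7] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[8] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.

[10] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

[11] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 2000.

[12] L. Ding and B. Grimmer. Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates. *SIAM J. Optim.*, 2023.

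[13] L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.*, 2021.

[14] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[15] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 1999.

[16] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *ICML*, 2020.

[17] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[18] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[19] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

---

# Supplementary Material

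## A Properties of multipliers

### A.1 The proof of Lemma 2.1

Put $M:=B^*\lambda$, $P:=P_\lambda$ and $Q:=Q_\lambda$. The rank bound follows from $\|M\|\le D$.

For unit vectors $u,v$ we have $\|Mv\|^2\le\|Qv\|^2+\frac14\|(I-Q)v\|^2$. Hence
$$u^\top Mv\le\tfrac12(1+\|Mv\|^2)\le1-\tfrac38\|(I-Q)v\|^2.$$
By symmetry, the same bound holds with $(I-P)u$ in place of $(I-Q)v$. Therefore
$$\|uv^\top-Puv^\top Q\|_1\le\|(I-P)u\|+\|(I-Q)v\|\le\sqrt{\tfrac{32}3(1-u^\top Mv)}.$$
Apply this to each term of a singular value decomposition $Y=\sum_i\sigma_iu_iv_i^\top$. The Cauchy–Schwarz inequality gives
$$\|Y-PYQ\|_1^2\le\tfrac{32}3\Big(\sum_i\sigma_i\Big)\sum_i\sigma_i(1-u_i^\top Mv_i)\le11\,s_\lambda(Y).\qquad\square$$

### A.2 The proof of Proposition 3.3

Let $\lambda^\star$ be dual optimal, $r:=\lfloor4D^2\rfloor$ and $m:=\lceil D^2\rceil$. Write $\sigma_i(\cdot)$ for the singular values, or the absolute entries, in decreasing order. We have $\sigma_i(B^*\lambda^\star)\le\min\{1,D/\sqrt i\}$. By (2) and von Neumann's trace inequality (the rearrangement inequality in the sparse case),
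$$\varepsilon\ge s_{\lambda^\star}(Y)\ge\tfrac12\sum_{i>r}\sigma_i(Y).$$
Thus $\sigma_i(Y)\le2\varepsilon/m$ for $i>r+m$, and the discarded part has squared Euclidean norm at most $4\varepsilon^2/m$. Truncation raises the loss by at most $2D\varepsilon/\sqrt m\le2\varepsilon$, and it does not raise $\|Y\|_1$. $\square$

## B Convergence analysis of Algorithm 1

Let $j$ be the total number of reading steps, and let $\hat Y$ be the final anchor.

**Lemma B.1.** *Algorithm 1 is well defined and performs at most $S+1+j$ iterations. Moreover,*
$$\mathcal P_0\hat Y=0,\qquad\|\mathcal P\hat Y\|_\infty\le\theta,\qquad\|\mathcal P\hat Y\|^2\ge j\theta^2.\tag{6}$$
*In the low-rank case, $j\le\operatorname{rank}P$.*

*Proof.* Maximizing the function in Step 3 over $\lambda$ gives a finite convex function of $Y$. Taking $\lambda=0$ shows that it is at least $\|Y\|_1$ minus a constant. It therefore has a minimizer, and Fenchel duality gives a saddle point.

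Each $G^k$ is orthogonal to the current $\mathcal K$, which contains $\operatorname{range}\mathcal P_0$. Hence $\mathcal P_0\hat Y=0$.

In the low-rank case, let $(u_i,v_i)$ be the pairs chosen so far. We show that at the start of every iteration
$$\mathcal P\hat Y^k=\theta\sum_iu_iv_i^\top+\mathcal Q\hat Y^k,\qquad\|\mathcal Q\hat Y^k\|_\infty\le\theta.\tag{7}$$
This holds for $k=0$, and it makes $\alpha=0$ admissible in Step 5. Since $G^k\perp\mathcal K$, we have $u_i^\top G^kQ=0$ and $PG^kv_i=0$. Thus $\mathcal PG^k=\mathcal QG^k$, and Steps 5–6 preserve (7). A reading step moves one singular component of size $\theta$ from the last term of (7) into the sum, so it also preserves (7).

The $u_i$ are orthonormal and orthogonal to $\operatorname{range}P'$, and likewise for the $v_i$ and $Q'$. Hence (7) gives the two norm bounds in (6), and $j\le\operatorname{rank}P$.

In the sparse case, a coordinate of the anchor has magnitude $\theta$ when it is read and never changes afterwards. The other coordinates have magnitude at most $\theta$. This gives (6) and $j\le p$.

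Finally, an iteration without reading either has $\alpha_k=1$ or is the last one. $\square$

**Lemma B.2.** *For every $Y\in\mathbb E$, the output of Algorithm 1 satisfies*
$$F(\bar Y)-\mathcal L(Y,\bar\lambda)\le\beta\Big(\theta\|Y-\mathcal P_0Y\|_1+\tfrac12\|Y-\mathcal PY\|^2-\tfrac12j\theta^2\Big)+\frac{D^2}{2\beta S^2}.\tag{8}$$

*Proof.* The optimality conditions of Step 3 can be written as
$$G^k\in\partial\|\cdot\|_1(Y^k)-B^*\lambda^k,\qquad H^k\in\partial(-h)(\lambda^k)+BY^k.$$
So $G^k$ is a subgradient of $\mathcal L(\cdot,\lambda^k)$ at $Y^k$, and $H^k$ is a subgradient of $-\mathcal L(Y^k,\cdot)$ at $\lambda^k$.

Put $R_k:=\|\Delta\|^2/\tau+\|e\|^2/\sigma$. We have $\Pi G^k=G^k$, $\Pi\Delta=\Delta$ and $\tau\sigma D^2=1$. The cross terms $\langle B\Delta,e\rangle$ cancel in both of the following expressions:
$$\langle G^k,\hat Y^k-Y^k\rangle+\langle H^k,\hat\lambda^k-\lambda^k\rangle=R_k,$$
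$$\tau\|G^k\|^2+\sigma\|H^k\|^2=R_k+\tau\|\Pi B^*e\|^2+\sigma\|B\Delta\|^2\le2R_k.$$
Fix $\lambda\in\operatorname{dom}h$, and let $W_k:=\|\hat Y^k-Y\|^2/(2\tau)+\|\hat\lambda^k-\lambda\|^2/(2\sigma)$. Then
$$\begin{aligned}\alpha_k\big[\mathcal L(Y^k,\lambda)-\mathcal L(Y,\lambda^k)\big]&\le\alpha_k\big[\langle G^k,\hat Y^k-Y\rangle+\langle H^k,\hat\lambda^k-\lambda\rangle-R_k\big]\\&\le W_k-W_{k+1}+(\alpha_k^2-\alpha_k)R_k\\&\le W_k-W_{k+1}.\end{aligned}$$
Sum over $k$, apply Jensen's inequality, and maximize over $\lambda$. Since $\|\lambda\|\le1$, we obtain
$$F(\bar Y)-\mathcal L(Y,\bar\lambda)\le\beta\big(\langle\hat Y,Y\rangle-\tfrac12\|\hat Y\|^2\big)+\frac{D^2}{2\beta S^2}.$$
By (6) and $\operatorname{range}\mathcal P_0\subseteq\operatorname{range}\mathcal P$,
$$\begin{aligned}\langle\hat Y,Y\rangle&=\langle\mathcal P\hat Y,Y-\mathcal P_0Y\rangle+\langle\hat Y-\mathcal P\hat Y,Y-\mathcal PY\rangle\\&\le\theta\|Y-\mathcal P_0Y\|_1+\tfrac12\|\hat Y-\mathcal P\hat Y\|^2+\tfrac12\|Y-\mathcal PY\|^2.\end{aligned}$$
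Together with $\|\hat Y\|^2\ge j\theta^2+\|\hat Y-\mathcal P\hat Y\|^2$, this gives (8). $\square$

**Lemma B.3.** *A stage returns a $(\delta/2)$-solution $\bar Y$ and a $(\delta/2)$-multiplier $\lambda^+$. It uses at most*
$$80\,\frac{D\sqrt\omega}\delta+20D^2\min\Big\{\Big\lfloor\frac{22\delta'}\omega\Big\rfloor,\,8D^2\Big\}\tag{9}$$
*products.*

*Proof.* Put $\gamma:=\delta/22$, $s':=s_{\lambda'}$ and $s^\circ:=s_{\lambda^\circ}$. Let $\|Y\|_1\le1$. The range of $\mathcal P$ contains both active blocks, and $\beta=\gamma/\omega\le\gamma/\delta$. Lemma 2.1 and (3) give
$$\beta\theta\|Y-\mathcal P_0Y\|_1\le\gamma\sqrt{11s'(Y)/\delta'}\le2\gamma+a's'(Y),$$
$$\tfrac\beta2\|Y-\mathcal PY\|^2\le\tfrac\beta2\|Y-\mathcal P_{\lambda^\circ}Y\|_1^2\le a^\circ s^\circ(Y),$$
where we used $a'=2\gamma/\delta'$ and $a^\circ=6\gamma/\delta$. Also $\beta\theta^2=\gamma\omega/\delta'$ and $D^2/(2\beta S^2)=\frac{484}{512}\gamma\le\gamma$. Thus (8) becomes
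$$F(\bar Y)-\mathcal L(Y,\bar\lambda)\le3\gamma+a's'(Y)+a^\circ s^\circ(Y)-\frac{j\gamma\omega}{2\delta'}.\tag{10}$$

*The primal point.* Take $Y=Y^\star$, and use (2) and $\mathcal L(Y^\star,\bar\lambda)\le F^\star$. This gives
$$0\le F(\bar Y)-F^\star\le11\gamma-\frac{j\gamma\omega}{2\delta'}.$$
Hence $\bar Y$ is a $(\delta/2)$-solution, and $j\le22\delta'/\omega$.

*The multiplier.* By (10), $\mathcal L(Y,\bar\lambda)\ge F^\star-3\gamma-a's'(Y)-a^\circ s^\circ(Y)$. Add the first inequality of (2) for $\lambda'$ and $\lambda^\circ$, with weights $a'$ and $a^\circ$. The slacks cancel, and concavity gives
$$\mathcal L(Y,\mu)\ge F^\star-\frac{11\gamma}{1+a'+a^\circ}\ge F^\star-\frac\delta2\quad\text{whenever }\|Y\|_1\le1.$$
Let $m:=\max\{1,\|B^*\mu\|_\infty\}$. Minimizing over these $Y$ gives $h(\mu)-(m-1)\ge F^\star-\delta/2$. The point $\lambda^+=\mu/m$ is dual feasible, so $h(\lambda^+)\le F^\star\le1$. By concavity and $h(0)\ge0$,
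$$h(\mu)\le m\,h(\lambda^+)\le h(\lambda^+)+m-1.$$
Hence $h(\lambda^+)\ge F^\star-\delta/2$.

*The cost.* Both $P$ and $Q$ have rank at most $8D^2$. So $j\le8D^2$, and a reading step costs at most $16D^2$ products. Formula (4) needs one more. Since $S\ge16$, the total is at most
$$4(S+1+j)+16D^2j+1\le5S+20D^2j.$$
As $j$ is an integer, (9) follows. $\square$

***The proof of Theorem 3.1.*** Correctness follows from Lemma B.3 by induction. It remains to sum (9).

In Phase 1, the choice $\omega=23$ makes the second term of (9) vanish, and the stage costs $\mathcal O(D/\delta)$. The choice $\omega=(D\delta)^{2/3}\ge\delta$ costs $\mathcal O((D^2/\delta)^{2/3})$. Our rule selects the smaller of these two orders. Both grow geometrically as $\delta$ is halved, and $\delta>\max\{\varepsilon,D^{-4}\}$ throughout the phase. Hence Phase 1 costs
$$\mathcal O\big(\min\{D/\varepsilon,\ (D^2/\varepsilon)^{2/3},\ D^4\}\big).$$

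Phase 2 occurs only if $\varepsilon<D^{-4}$, and then this minimum equals $D^4$. Reading the block of $\lambda'$ costs at most $16D^4$ products. Bound the minimum in (9) by the geometric mean of its arguments. With $\omega=\delta$ and $\delta'\le D^{-4}$, a stage costs at most
$$\frac{80D}{\sqrt\delta}+20D^2\sqrt{\frac{176D^2\delta'}\delta}=\mathcal O\Big(\frac D{\sqrt\delta}\Big).$$
These costs sum to $\mathcal O(D/\sqrt\varepsilon)$. $\square$

## C Analysis of the sparse case

**Lemma C.1.** *At least one iterate of Algorithm 2 maximizes $h_{[p]}$.*

*Proof.* Step 3 maximizes an upper semicontinuous function, finite at $0$, over a compact set containing $0$. It is therefore well defined. Put
$$C_k:=\{\lambda:h_{I_k}(\lambda)\ge F^\star\},\qquad m_k:=\min_{C_k}q_{I_k},$$
and let $\mu^k$ attain this minimum. The sets $C_k$ are closed, convex and decreasing, and they contain a dual solution $\lambda^\star$. Hence $m_k$ is nondecreasing, and
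$$m_k\le D^2\|\lambda^\star\|^2+\|B^*\lambda^\star\|^2\le2D^2.\tag{11}$$
By the optimality of $\mu^k$ and $\|b_i\|\le D$, for every $\lambda\in C_k$ and every $i$,
$$q_{I_k}(\lambda)\ge m_k+q_{I_k}(\lambda-\mu^k)\ge m_k+\langle b_i,\lambda-\mu^k\rangle^2.\tag{12}$$

Suppose that no iterate is dual optimal. We prove $m_k\ge k/9$ by induction, starting from $m_0\ge0$. If $m_k\ge(k+1)/9$, the step follows from monotonicity.

Otherwise $\mu^k$ is admissible in Step 3, so $\lambda^k\in C_k$. Then $h_{[p]}(\lambda^k)<F^\star\le h_{I_k}(\lambda^k)$, and Step 4 adds an index $i$. Inequality (12) at $\lambda^k$ gives
$$\langle b_i,\lambda^k-\mu^k\rangle^2\le\tfrac{k+1}9-m_k\le\tfrac19.$$
Since $|\langle b_i,\lambda^k\rangle|>1$, it follows that $|\langle b_i,\mu^k\rangle|\ge2/3$. Now (12) at $\mu^{k+1}\in C_k$ gives
$$m_{k+1}\ge m_k+\langle b_i,\mu^{k+1}-\mu^k\rangle^2+\langle b_i,\mu^{k+1}\rangle^2\ge m_k+\tfrac12\langle b_i,\mu^k\rangle^2\ge m_k+\tfrac29.$$
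This completes the induction. At $k=\lfloor18D^2\rfloor+1$ we get $m_k>2D^2$, which contradicts (11). $\square$

***The proof of Theorem 3.2.*** (a) By Lemma C.1, the point $\lambda$ in Step 5 is dual optimal. Every primal solution satisfies $\langle b_i,\lambda\rangle\in\partial g(y_i^\star)$, so $y_i^\star\ne0$ implies $|\langle b_i,\lambda\rangle|\ge1$. Thus Step 5 returns a minimizer. It reads at most $\|B^*\lambda\|^2\le D^2$ columns. The total cost is at most $2(18D^2+1)+D^2\le39D^2$.

(b) The parameters satisfy $\beta\theta=D^2/(2\beta S^2)=\varepsilon/2$. Inequality (8) at $Y^\star$ gives
$$0\le F(\bar Y)-F^\star\le\varepsilon-\frac{j\varepsilon}{4x}.$$
So $\bar Y$ is an $\varepsilon$-solution and $j\le4x$. Since $x\ge1$, the cost is at most $4(S+1+j)+j\le30x$. $\square$

## D Lower bounds on the number of products

### D.1 A hard linear system

**Lemma D.1.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $b:=e_1/(30\sqrt d)\in\mathbb R^d$. Consider a randomized algorithm that makes at most $d/3$ products with $A\in\mathbb R^{d\times d}$ or $A^\top$ and returns $z$. Then there is an invertible $A$ with $\|A\|_{\rm op}\le1$ and $\|A^{-1}b\|\le1$ for which*
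$$\Pr\big(\|Az-b\|\le c_0/d\big)<1/2.$$

*Proof.* Let $\Gamma_m$ be an $m\times m$ matrix with independent standard Gaussian entries. Edelman [19] proved that, for fixed $t>0$,
$$\lim_{m\to\infty}\Pr\big(\sigma_{\min}(\Gamma_m)\le t/\sqrt m\big)=1-e^{-t-t^2/2}.\tag{13}$$
Fix $t:=10^{-3}$ and $c_0:=t/30$, and let $d$ be large. Put $\Gamma:=\Gamma_d$, which is invertible almost surely. Run the algorithm on $A:=\Gamma/(3\sqrt d)$, letting it return $0$ if it meets answers for which it is undefined. Condition on its random seed, and put $x:=10z$. The success event in the lemma is then $\|\Gamma x-e_1\|\le t/\sqrt d$. Define
$$\mathcal S:=\{\|\Gamma x-e_1\|\le t/\sqrt d,\ \|x\|\le11\},\qquad\mathcal E:=\{\sigma_{\min}(\Gamma)\le t/\sqrt d\}.$$
By (13), $\Pr(\mathcal E)\le2t$.

*Step 1: $\Pr(\mathcal S\cap\mathcal E)\le24t^2$.* Let $u$ be a unit left singular vector for $\sigma_{\min}(\Gamma)$. On $\mathcal S\cap\mathcal E$,
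$$|u_1|\le\|e_1-\Gamma x\|+\|\Gamma^\top u\|\,\|x\|\le12t/\sqrt d.$$
Up to sign, $u$ is uniform on the sphere and independent of the singular values. The density of a coordinate of a uniform unit vector is at most $\sqrt{d/(2\pi)}$, so $\Pr(|u_1|\le12t/\sqrt d)\le12t$. The claim follows.

*Step 2: $\Pr(\mathcal S\cap\mathcal E)\ge\frac t4\Pr(\mathcal S)$.* Append the query $\Gamma x$, and let $\mathcal V$ be the span of all vectors multiplied by $\Gamma$. Then append products of $\Gamma^\top$ with a basis of $\Gamma\mathcal V$, and let $\mathcal W$ be the span of all vectors multiplied by $\Gamma^\top$. We have $\Gamma\mathcal V\subseteq\mathcal W$ and $\dim\mathcal W\le d/3+1$. Put $m:=d-\dim\mathcal W\ge d/2$.

The extended transcript determines $\mathcal S$, $\Gamma|_{\mathcal V}$ and $P_{\mathcal W}\Gamma$, where $P_{\mathcal W}$ projects onto $\mathcal W$. Given this transcript, the map $P_{\mathcal W^\perp}\Gamma|_{\mathcal V^\perp}$ is standard Gaussian. This follows by induction on the queries. In orthonormal bases determined by the past, each query reveals at most one row or column of the unobserved block, and the remaining entries are independent of it.

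The subspace $\{v\in\mathcal V^\perp:P_{\mathcal W}\Gamma v\in\Gamma\mathcal V\}$ is determined by the transcript. Its dimension is at least
$$(d-\dim\mathcal V)-(\dim\mathcal W-\dim\mathcal V)=m.$$
Choose an $m$-dimensional subspace $\mathcal V_1$ of it, depending only on the transcript. For $v\in\mathcal V_1$, take $v_0\in\mathcal V$ with $\Gamma v_0=P_{\mathcal W}\Gamma v$. Then $\Gamma(v-v_0)=P_{\mathcal W^\perp}\Gamma v$ and $\|v-v_0\|\ge\|v\|$. Therefore
$$\sigma_{\min}(\Gamma)\le\sigma_{\min}\big(P_{\mathcal W^\perp}\Gamma|_{\mathcal V_1}\big),$$
and the map on the right is conditionally distributed as $\Gamma_m$. Since $t/\sqrt d\ge(t/2)/\sqrt m$, (13) gives $\Pr(\mathcal E\mid\text{transcript})\ge t/4$ for large $d$. The claim follows.

*Step 3: conclusion.* Steps 1 and 2 give $\Pr(\mathcal S)\le96t$. Let
$$\mathcal G:=\{\|\Gamma\|_{\rm op}\le3\sqrt d,\ \|\Gamma^{-1}e_1\|\le10\}.$$
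On $\mathcal G$, the matrix $A$ satisfies the two norm bounds of the lemma. The first condition in $\mathcal G$ holds with probability tending to one. The number $1/\|\Gamma^{-1}e_1\|$ is the distance from the first row of $\Gamma$ to the span of the others, so it is distributed as $|\mathcal N(0,1)|$. Hence $\Pr(\mathcal G)\ge0.9$ for large $d$.

On $\mathcal G\setminus\mathcal E$, success implies $\|x\|\le10+1$, and hence $\mathcal S$. Therefore
$$\Pr(\text{success}\mid\mathcal G)\le\frac{96t+2t}{0.9}<\frac12.$$
This holds for every seed. Averaging over seeds gives a fixed matrix with the required property. $\square$

### D.2 Embedding the system in (1)

Put $c_1:=c_0/6$.

**Lemma D.2.** *Let $E\in\mathbb E$ and a linear map $J:\mathbb E\to\mathbb R^d$ satisfy*
$$\|E\|_\infty\le1,\qquad\|E\|\le D/2,\qquad\|J\|_{\rm op}\le1,\qquad JE=0.$$
*Suppose that every $z$ with $\|z\|\le\rho$ equals $JY$ for some $Y$ with $\langle E,Y\rangle=1$ and $\|Y\|_1\le1+\varepsilon$. If $d_0\le d\le c_1D\rho/\varepsilon$, then an algorithm as in Theorem 4.1 has $N>d/3$.*

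*Proof.* For $A$ and $b$ as in Lemma D.1, take $\kappa=1$, $V=2$, and
$$BY:=\big(2\langle E,Y\rangle,\ D\,AJY\big),\qquad c:=(2,\ D\rho\,b).$$
The first component of $BY$ depends only on the part of $Y$ parallel to $E$, and the second only on the part orthogonal to $E$. Hence $\|B\|_{\rm op}\le D$. A product with $B$ or $B^*$ needs one product with $A$ or $A^\top$.

Applying the hypothesis to $z=\rho A^{-1}b$ gives a point with $BY=c$. Thus $F^\star\le1+\varepsilon\le V$. On the other hand, $\sqrt{\xi^2+\eta^2}\ge(|\xi|+|\eta|)/2$ and $\|Y\|_1\ge\langle E,Y\rangle$. So for every $Y$,
$$F(Y)\ge|1-\langle E,Y\rangle|+\tfrac D2\|AJY-\rho b\|+\langle E,Y\rangle\ge1+\tfrac{D\rho}2\|A(JY/\rho)-b\|.$$
An $\varepsilon$-solution has $F(Y)\le1+3\varepsilon$. Then $z:=JY/\rho$ satisfies $\|Az-b\|\le6\varepsilon/(D\rho)\le c_0/d$. By Lemma D.1, this cannot be guaranteed with probability $2/3$ if $N\le d/3$. $\square$

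***The proof of Theorem 4.1.*** We apply Lemma D.2 three times. In each construction $d=\Omega(D)$, uniformly in $\varepsilon\in(0,1)$, so $d\ge d_0$ once $D_0$ is large.

*(i) A face of the $\ell_1$-ball.* Let
$$d:=\big\lfloor\min\{D^2/8,\ (c_1D/(2\varepsilon))^{2/3}\}\big\rfloor.$$
Take $\mathbb E=\mathbb R^d\times\mathbb R^d$, let $E$ be the all-ones vector, and set $J(y',y''):=(y'-y'')/\sqrt2$ and $\rho:=1/\sqrt{2d}$. Then $\|E\|\le D/2$ and $d\le c_1D\rho/\varepsilon$.

If $\|z\|\le\rho$, the vector $\sqrt2(z_+,z_-)$ formed from the positive and negative parts of $z$ is nonnegative. Its entries sum to at most one, and $J$ maps it to $z$. Adding a nonnegative multiple of $E$ makes the sum equal to one. Lemma D.2 gives $N=\Omega(\Phi_{\rm sp})$. The statement about exact solutions follows by taking $\varepsilon\le D^{-2}$.

*(ii) A face of the nuclear-norm ball.* Put $R:=\lfloor D^2/8\rfloor$ and $X:=c_1D/(2\varepsilon)$. For integers $1\le a\le r\le R$, let $\mathbb E$ be the space of square matrices of order $a+r$. Let $E:=I$, so that $\|E\|\le\sqrt{2R}\le D/2$. Let $JY$ be the upper right $a\times r$ block of $Y$, and set $d:=ar$ and $\rho:=1/(2\sqrt a)$.

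Let $Z=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition of an $a\times r$ matrix with $\|Z\|\le\rho$. Then $\sum_i\sigma_i\le\sqrt a\,\rho=1/2$. The matrix
$$\sum_i\sigma_i\begin{pmatrix}u_i\\v_i\end{pmatrix}\begin{pmatrix}u_i\\v_i\end{pmatrix}^{\!\top}$$
is positive semidefinite, has trace at most one, and has upper right block $Z$. Adding a nonnegative multiple of $I$ makes its trace and its nuclear norm equal to one.

The condition $d\le c_1D\rho/\varepsilon$ now reads $a^{3/2}r\le X$. If $X\le R$, take $a=1$ and $r=\lfloor X\rfloor$. Otherwise take $r=R$ and $a=\lfloor\min\{R,(X/R)^{2/3}\}\rfloor$. In both cases $d\ge\frac12\min\{X,R^{1/3}X^{2/3},R^2\}$. Hence
$$N=\Omega\big(\min\{D/\varepsilon,\ (D^2/\varepsilon)^{2/3},\ D^4\}\big).$$

*(iii) A tangent space of the nuclear-norm ball.* Let $d:=\lfloor c_1D/\sqrt\varepsilon\rfloor$ and $\mathbb E=\mathbb R^{1\times(d+1)}$, where the nuclear norm is Euclidean. Take $E:=(1,0,\dots,0)$, let $J$ delete the first entry, and set $\rho:=\sqrt\varepsilon$. For $\|z\|\le\rho$, the matrix $Y=(1,z^\top)$ has $\|Y\|_1\le\sqrt{1+\varepsilon}\le1+\varepsilon$. Hence $N=\Omega(D/\sqrt\varepsilon)$.

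Together, (ii) and (iii) give $N=\Omega(\Phi_{\rm lr})$. $\square$
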